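# The Essential Dynamics Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin's essential dynamics algorithm evaluates a policy by propagating only the mean and covariance of the state. Its guarantee is a chain of four error bounds, for state, covariance, reward and value. This paper gives a short, self-contained proof of the whole chain. The covariance bound, which takes up most of the original argument, reduces to a difference of two squares. The proof needs no bound on the size of the state, and for the value it needs three moments instead of four. We also show that the first three inequalities are false as originally printed. They become true once the constant $M$ in them is enlarged by an explicit rule, so the theorems proved here cover every process that the original ones did.

## 1 Introduction

Policy search in a continuous Markov decision process (MDP) calls for many policy evaluations, and sampling trajectories for each is expensive. A cheaper method is to carry a mean and a covariance forward through the linearized dynamics, as in the prediction step of the extended Kalman filter [3]. Martin's *essential dynamics* algorithm [5, 6] combines this with a quadratic approximation of the reward.

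Theorems 1–4 of [5] justify the method. Together they say that the computed value is accurate over a limited horizon, provided the dynamics are nearly linear, the noise covariance nearly constant and the reward nearly quadratic. The fourth theorem by itself is a geometric sum, so we take the main result to be the whole chain. Its difficulty lies in the second theorem, on covariance.

In this paper we prove all four from Taylor's theorem, the law of total covariance and the standard norm inequalities. One correction is unavoidable. Martin uses a single constant $M$ to bound all the quantities that need not be small, and his first three inequalities fail for some admissible choices of it. In dimension $d$ they hold once $M$ is replaced by

$$M^*=\max\{dM,\ 1/10,\ M_\mu/36\},$$

where $M_\mu$ bounds the second derivative of the dynamics. We obtain them from sharper inequalities, which involve neither the dimension nor any restriction on the constants.

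Section 2 explains the idea in one dimension. Section 3 states the four theorems and then proves them. Section 4 gives the counterexamples that force the correction; the proof does not depend on them. Section 5 compares the argument with earlier work.

## 2 Overview of the Proof

Let $s$ be a real random state and $\mu(s)$ the expected next state. Around the predicted state $\tilde s$, write

$$\mu(s)=\mu(\tilde s)+A(s-\tilde s)+R.$$

The algorithm discards $R$, and we must bound the effect of this on the variance.

The proof in [5] writes the variance as $\mathrm E[\mu^2]-(\mathrm E\mu)^2$ and estimates the two parts separately. Both contain terms involving $\mu(\tilde s)$, although adding a constant cannot change a variance.

We center first. Put $U=\mu(s)-\mathrm E\mu(s)$ and $W=A(s-\mathrm Es)$. Then $U-W=R-\mathrm ER$ and $U+W$ has mean zero, so

$$\operatorname{var}\mu(s)-A^2\operatorname{var}s=\mathrm E[U^2-W^2]=\mathrm E[R\,(U+W)].$$

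The whole error is one product with the small factor $R$. The same calculation works for vectors.

## 3 Derivation of the Error Bounds

Fix a policy $\pi$, so that the states $s_t\in\mathbb R^d$ form a Markov chain. Let $\mu(s)$ and $\nu(s)$ be the mean and covariance of the successor of $s$. Write $r(s)$ for $r(s,\pi(s))$, and let $0\le\gamma<1$ be the discount factor. For a vector, matrix or higher array, $|\cdot|$ is the Euclidean (Frobenius) norm. For a random vector, $\|X\|_p=(\mathrm E|X|^p)^{1/p}$.

The distribution of $s_t$ and the estimates $\tilde s_t,\tilde\Sigma_t$ at the starting time are arbitrary. With $A_t=\nabla\mu(\tilde s_t)$, the deterministic MDP of [5] has transitions and rewards

$$\tilde s_{t+1}=\mu(\tilde s_t),\qquad \tilde\Sigma_{t+1}=\nu(\tilde s_t)+A_t\tilde\Sigma_tA_t^T,\qquad \tilde r_t=r(\tilde s_t)+\tfrac12\operatorname{tr}\big(\nabla^2r(\tilde s_t)\tilde\Sigma_t\big).\tag{1}$$

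The four errors are

$$\varepsilon^s_t=\mathrm Es_t-\tilde s_t,\qquad \varepsilon^\Sigma_t=\operatorname{cov}s_t-\tilde\Sigma_t,\qquad \varepsilon^r_t=\mathrm Er(s_t)-\tilde r_t,$$

$$\varepsilon^V_t=\mathrm E\sum_{\tau=t}^{t+n}\gamma^{\tau-t}r(s_\tau)-\sum_{\tau=t}^{t+n}\gamma^{\tau-t}\tilde r_\tau .$$

As in [5], the means and covariances in these definitions are assumed to exist. Let $M,M_\mu,M_\nu,M_r$ be positive constants, and abbreviate

$$e_t=|\varepsilon^s_t|,\qquad \delta_t=|\varepsilon^\Sigma_t|,\qquad m_k(t)=\mathrm E|s_t-\mathrm Es_t|^k,\qquad B_k=(M^{1/k}+e_t)^k .$$

Thus $M\le B_k=M+O(e_t)$. Here $O(e_t)$ refers to $e_t\to0$, with a constant depending only on $M$.

**Theorem 1** *Suppose $|\nabla^2\mu|\le M_\mu$ everywhere, $A_t$ has operator norm at most $M$, and $m_2(t)\le M$. Then*

$$e_{t+1}\le Me_t+\tfrac12M_\mu(M+e_t^2)<(e_t+M_\mu)\big(\tfrac32M+\tfrac12e_t^2\big).$$

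**Theorem 2** *Suppose in addition that $|\nabla\nu|\le M_\nu$ everywhere and $m_1(t)\le M$. Then*

$$\delta_{t+1}\le M^2\delta_t+M_\nu B_1+M_\mu\cdot\begin{cases}(M+\frac14M_\mu)B_4&\text{if }m_4(t)\le M,\\[2pt] \frac12(M+1)B_3&\text{if }m_3(t),\,m_3(t+1)\le M.\end{cases}\tag{2}$$

*Consequently, if $M\ge1/10$, and in the first case also $M\ge M_\mu/36$, then*

$$\delta_{t+1}\le(\delta_t+e_t+M_\mu+M_\nu)\,M^2\,(10+O(e_t)).\tag{3}$$

**Theorem 3** *Suppose $|\nabla^3r|\le M_r$ everywhere, and $|\nabla r(\tilde s_t)|$, $|\nabla^2r(\tilde s_t)|$ and $m_3(t)$ are at most $M$. Then*

$$|\varepsilon^r_t|\le Me_t+\tfrac12M(\delta_t+e_t^2)+\tfrac16M_rB_3<(\delta_t+e_t+M_r)\big(\tfrac53M+O(e_t)\big).$$

**Theorem 4** *If $|\varepsilon^r_\tau|\le M_{\varepsilon r}$ for $t\le\tau\le t+n$, then*

$$|\varepsilon^V_t|\le\frac{1-\gamma^{n+1}}{1-\gamma}M_{\varepsilon r},$$

*with strict inequality if the reward bounds are strict. Moreover, suppose $M\ge1$, and that the derivative bounds of Theorems 1–3 and $m_3(\tau)\le M$ hold at all these times. If*

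$$\eta=e_t+\delta_t+M_\mu+M_\nu+M_r\le(10M^2)^{-n},$$

*then one may take $M_{\varepsilon r}=2M(10M^2)^n\eta$.*

The last bound in each of Theorems 1–3, and the first in Theorem 4, are those printed in [5]. The second part of Theorem 4 quantifies a conclusion that Martin draws in words.

**Proof:** Let $\Delta=s_t-\tilde s_t$, $A=A_t$, $g=\nabla r(\tilde s_t)$ and $H=\nabla^2r(\tilde s_t)$. Taylor's theorem gives

$$\begin{aligned}
\nu(s_t)&=\nu(\tilde s_t)+R_\nu,&|R_\nu|&\le M_\nu|\Delta|,\\
\mu(s_t)&=\mu(\tilde s_t)+A\Delta+R_\mu,&|R_\mu|&\le\tfrac12M_\mu|\Delta|^2,\\
r(s_t)&=r(\tilde s_t)+g^T\Delta+\tfrac12\Delta^TH\Delta+R_r,\quad&|R_r|&\le\tfrac16M_r|\Delta|^3.
\end{aligned}\tag{4}$$

(For $\nu$ and $\mu$, apply the scalar theorem to the component in the direction of the remainder.) Whenever $m_k(t)\le M$, the triangle inequality for $\|\cdot\|_k$ gives $\mathrm E|\Delta|^k\le B_k$.

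**Proof of Theorem 1:** Since $\mathrm Es_{t+1}=\mathrm E\mu(s_t)$, averaging the second line of (4) gives

$$\varepsilon^s_{t+1}=A\varepsilon^s_t+\mathrm ER_\mu .$$

Take norms and use $\mathrm E|\Delta|^2=m_2(t)+e_t^2$. The second inequality follows on multiplying out its right side. ■

**Proof of Theorem 2:** Put $U=\mu(s_t)-\mathrm E\mu(s_t)$ and $W=A(s_t-\mathrm Es_t)$, so that $U-W=R_\mu-\mathrm ER_\mu$. By the law of total covariance, $\operatorname{cov}s_{t+1}=\mathrm E\nu(s_t)+\mathrm E[UU^T]$. Also $\mathrm E[WW^T]=A(\tilde\Sigma_t+\varepsilon^\Sigma_t)A^T$. Subtracting $\tilde\Sigma_{t+1}$ therefore gives

$$\varepsilon^\Sigma_{t+1}=A\varepsilon^\Sigma_tA^T+\mathrm ER_\nu+\mathrm E[UU^T-WW^T].\tag{5}$$

The first two terms have norms at most $M^2\delta_t$ and $M_\nu B_1$. The third is the symmetric part of

$$\mathrm E[(U-W)(U+W)^T]=\mathrm E[R_\mu(U+W)^T],$$

where we used $\mathrm E[U+W]=0$. Its norm is therefore at most $\mathrm E\big[|R_\mu|\,|U+W|\big]$.

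In the first case of (2), we have $\|U-W\|_2\le\|R_\mu\|_2\le\frac12M_\mu\sqrt{B_4}$ and $\|W\|_2\le M\sqrt M\le M\sqrt{B_4}$. Cauchy–Schwarz bounds the expectation by

$$\|R_\mu\|_2\big(2\|W\|_2+\|U-W\|_2\big)\le M_\mu\big(M+\tfrac14M_\mu\big)B_4 .$$

In the second case, $U=\mathrm E[s_{t+1}-\mathrm Es_{t+1}\mid s_t]$, so $\|U\|_3\le M^{1/3}$ by Jensen's inequality. Hölder's inequality bounds the expectation by

$$\|R_\mu\|_{3/2}\big(\|U\|_3+\|W\|_3\big)\le\tfrac12M_\mu B_3^{2/3}(1+M)M^{1/3}\le\tfrac12M_\mu(M+1)B_3 .$$

This proves (2). Under the conditions for (3), the relevant coefficients $1$, $M+\frac14M_\mu$ and $\frac12(M+1)$ are at most $10M$. Substituting $B_k=M+O(e_t)$ gives (3). ■

**Proof of Theorem 3:** We have $\mathrm E[\Delta\Delta^T]=\tilde\Sigma_t+\varepsilon^\Sigma_t+\varepsilon^s_t(\varepsilon^s_t)^T$, so averaging the third line of (4) gives

$$\varepsilon^r_t=g^T\varepsilon^s_t+\tfrac12\operatorname{tr}\big(H(\varepsilon^\Sigma_t+\varepsilon^s_t(\varepsilon^s_t)^T)\big)+\mathrm ER_r .$$

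Cauchy–Schwarz yields the first bound. In it, the coefficients of $\delta_t$, $e_t$ and $M_r$ are each at most $M+O(e_t)$, which yields the second. ■

**Proof of Theorem 4:** The first claim follows from $\varepsilon^V_t=\sum_{\tau=t}^{t+n}\gamma^{\tau-t}\varepsilon^r_\tau$.

For the second, note that $m_k(\tau)\le M^{k/3}\le M$ for $k=1,2$. Let $u_\tau=e_\tau+\delta_\tau+M_\mu+M_\nu+M_r$. If $u_\tau\le1$, then $B_1\le2M$ and $B_3\le8M$ at time $\tau$. Theorem 3 then gives $|\varepsilon^r_\tau|\le2Mu_\tau$. For $\tau<t+n$, Theorem 1 and the second case of (2) give

$$e_{\tau+1}\le Me_\tau+MM_\mu,\qquad \delta_{\tau+1}\le M^2\delta_\tau+2MM_\nu+8M^2M_\mu,$$

so $u_{\tau+1}\le10M^2u_\tau$. By induction, $u_\tau\le(10M^2)^{\tau-t}\eta\le1$ throughout the horizon. ■

It remains to compare our hypotheses with Martin's. His derivative bounds imply ours. For the moments, put $Y=s_t-\mathrm Es_t$. He assumes $|T_k|<M$ for $k\le4$, where $T_k$ is the array with entries $\mathrm E|Y^{i_1}\cdots Y^{i_k}|$. Since $|Y|\le\sum_i|Y^i|$ and $|Y|^2=\sum_i(Y^i)^2$, each $m_k(t)$ is bounded by a sum of at most $d^2$ distinct entries of $T_k$. Hence $m_k(t)\le d\,|T_k|$. His Theorem 1 assumes only $|\operatorname{cov}s_t|<M$, and there $m_2(t)=\operatorname{tr}\operatorname{cov}s_t\le\sqrt d\,M$.

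Thus, whenever his hypotheses hold with $M$, ours hold with $M^*$, including the conditions for (3). All four of his inequalities follow with that constant.

## 4 Examples

Two examples show that $M$ cannot in general be left unchanged. In both, the successor of $s$ is Gaussian with mean $\mu(s)$ and covariance $\nu(s)$. We take $\tilde s_t=\mathrm Es_t=0$ and $\tilde\Sigma_t=\operatorname{cov}s_t$, so $e_t=\delta_t=0$ and every $O(e_t)$ term vanishes. If densities are wanted, one can add the identity matrix to $\nu$ and smooth the distribution of $s_t$ slightly.

**Dependence on dimension.** Let $s_t$ be uniform on the $2d$ points of the coordinate axes at distance $L=d^{1/8}$ from the origin. Then $|T_k|=L^k/\sqrt d\le1$ for $k\le4$. For $p=1,2,3$, define

$$f_p=\sqrt{S},\qquad S(s)=1+\sum_i(s^i)^{2p}.$$

We claim that $|\nabla^pf_p|<K$ for an absolute constant $K$. For $1\le j\le p$, the array $\nabla^jS$ is diagonal, with entries proportional to $(s^i)^{2p-j}$. Since $2(2p-j)\ge2p$, monotonicity of the $\ell^q$ norms gives $|\nabla^jS|\le cS^{1-j/(2p)}$ with $c$ absolute. By the chain rule, $\nabla^pf_p$ is a fixed linear combination of arrays

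$$S^{1/2-l}\,\nabla^{j_1}S\otimes\cdots\otimes\nabla^{j_l}S,\qquad j_1+\dots+j_l=p,$$

up to the order of the indices. Each has norm at most $c^lS^{1/2-l}S^{l-1/2}=c^l$, which proves the claim.

Fix a unit vector $v$, and let $(\mu,\nu,r)$ be in turn

$$(f_2v,\,0,\,0),\qquad(0,\,f_1vv^T,\,0),\qquad(0,\,0,\,f_3).$$

Each choice satisfies the hypotheses of Theorems 1–3 of [5] with $M=2$ and $M_\mu=M_\nu=M_r=K$, so the printed bounds do not depend on $d$. Yet the errors are, respectively,

$$e_{t+1}=\sqrt{1+L^4}-1,\qquad\delta_{t+1}=\sqrt{1+L^2}-1,\qquad\varepsilon^r_t=\sqrt{1+L^6}-1,$$

and all three tend to infinity with $d$. Any bound in terms of the $T_k$ must therefore involve the dimension, although we do not claim that the factor $d$ is optimal.

**The thresholds in Theorem 2.** Let $d=1$ and $0<M\le1$. Let $s_t=\pm1$ with probability $M/2$ each, and $s_t=0$ otherwise, so that $m_k(t)=|T_k|=M$. For $\kappa>0$, put

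$$h(s)=\sqrt{s^2+\kappa^2}-\kappa,\qquad \mu(s)=Ms+\tfrac12M_\mu\,s\,h(s),\qquad\nu(s)=M_\nu h(s).$$

Here $A_t=M$, $|h'|<1$ and $|(sh)''|=|3h'-(h')^3|<2$, so the hypotheses for the first case of (2) hold. We have $\tilde\Sigma_{t+1}=M^3$, and as $\kappa\to0$,

$$\delta_{t+1}\to MM_\nu+M\big(M+\tfrac12M_\mu\big)^2-M^3=M_\nu M+M_\mu\big(M+\tfrac14M_\mu\big)M .$$

This limit is exactly the right side of (2). It exceeds the printed bound $10M^2(M_\mu+M_\nu)$ if $M<1/10$ and $M_\nu$ is large. It also does so if $M<M_\mu/36$ and $M_\nu$ is small. Both violations persist when the constants are increased slightly to meet the strict hypotheses of [5]. So neither threshold can be lowered.

## 5 Discussion

Martin's is the only earlier proof of these bounds that we know. Our treatment of the state and the reward follows his in outline, and the geometric sum is his. We bound each remainder before averaging it. This repairs a step in [5] where a Hessian evaluated at a random point is moved outside an expectation.

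The simplification is in the covariance. The original proof multiplies two Taylor expansions to get nine products, and calls on Theorem 1 to control a product of means. It then collects an eight-term estimate and factors it. Here the error is the three-term identity (5), and its one nonlinear term is a single product. Theorem 1 is not used, and Martin's hypothesis $|\mu(\tilde s_t)|<M$ disappears. The first case of (2) is enough to recover his result. The second case and the induction in Theorem 4 are additions, which give an explicit value bound without fourth moments.

The ingredients are standard. Comparing the covariances of two random vectors through their difference is a familiar device; see Del Moral and Tugaut [2, proof of Lemma 5.4] and Mandel [4, §6.2]. The closest recent work we know is by Adams and Venturi [1, §6.2]. For iterated neural networks, they derive an exact recursion for the covariance error from the linearization remainder, and (5) is its counterpart for state-dependent noise. Mosso et al. [7, proof of Theorem 1] bound the mean linearization error by the trace of the covariance, as we do in Theorem 1.

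Like the original bounds, ours assume control of the moments of the true process. The explicit value bound also grows exponentially with the horizon, so it is informative only for short horizons or very small $\eta$.

## Conclusion

The error bounds for the essential dynamics algorithm follow from three Taylor remainders and one difference of squares. The argument covers every MDP admitted by the original hypotheses. It yields the original inequalities after an enlargement of $M$, and the examples show that some such enlargement is necessary.
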